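\documentclass[a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Nh}{\mathcal{N}}
\newcommand{\wl}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\RW}{\mathsf{RW}}
\newcommand{\Lk}{\mathsf{L}}
\newcommand{\LF}{\mathsf{LF}}
\newcommand{\SWL}{\mathsf{SWL}}
\newcommand{\PSWL}{\mathsf{PSWL}}
\newcommand{\GSWL}{\mathsf{GSWL}}
\newcommand{\SSWL}{\mathsf{SSWL}}
\newcommand{\LFWL}{\mathsf{LFWL}}
\newcommand{\scp}{\mathrm{sc}}

\title{Sparse Walk Message Passing and the Depth of\\ Subgraph and Local Higher-Order Graph Neural Networks}
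\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgraph graph neural networks (GNNs) and local higher-order GNNs keep a feature for every $k$-tuple of vertices, but send messages mainly along edges. Their layers are therefore much cheaper than a round of the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$). It is well understood which graphs they distinguish at unlimited depth. We determine how many layers they need to do so. For every $k\geq 2$, local $k$-GNNs and local folklore $k$-GNNs need $\Theta(n^k)$ layers on graphs with $n$ vertices. Subgraph GNNs need $\Theta(n^2)$ layers if their subgraphs exchange information, and $\Theta(n)$ layers if they do not. Since $\wl{k}$ stabilises in $\mathcal{O}(n^{k-1})$ rounds, making its layers sparse costs a factor of $n$ in depth.

We treat all these architectures as walk message passing networks whose walks follow the edges of the input graph. Our lower bounds hold for any width, on connected unlabelled graphs of bounded degree, and even when each layer aggregates along walks of all lengths. Thus no number of sparse matrix products per layer gives the speed of one dense product.
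\end{abstract}

\section{Introduction}
Message passing neural networks (MPNNs) distinguish the same graphs as colour refinement \citep{xu19,morris19}. Networks that keep a feature for every pair of vertices and multiply feature matrices reach the power of $\wl{2}$ \citep{maron19}, and networks on $k$-tuples reach that of $\wl{k}$.\footnote{We number the tests in the folklore way, so $\wl{2}$ labels pairs and is called $3$-WL in part of the literature.} Their layers are dense: a tuple receives a message from every vertex. A large family of sparse architectures avoids this cost. It includes subgraph GNNs \citep{zhangli21,bevilacqua22,zhao22,frasca22} and local $k$-GNNs \citep{morris20}. \citet{zhang23,zhang24} classified these models by the graphs that they distinguish when depth is unlimited.

Depth is a separate resource, as the walk MPNNs of \citet{geerts20} make clear. A layer of such a network aggregates along walks of length $\ell$, which amounts to $\ell-1$ matrix multiplications. Using the walk refinement of \citet{lichter19}, Geerts shows that the extra multiplications add no expressive power and can only save layers. This suggests asking the reverse question. If the dense multiplication is replaced by sparse ones, how many layers are lost? And can longer walks win them back?

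For dense layers the required depth is now known. The trivial bound for $\wl{k}$ is $n^k$ rounds, and it is attained for colour refinement \citep{kiefer20}. For $k\geq2$ it was lowered to $\mathcal{O}(n^{k-1}\log n)$ by \citet{lichter19} and \citet{gln23}, and then to $\mathcal{O}(n^{k-1})$ by \citet{doering26}. The lower bound rose from $\Omega(n)$ \citep{fuerer01} to $\Omega(n^{k/2})$ \citep{glns23} and recently to $\Omega(n^{k-1})$ \citep{parity26}. For spectral invariant GNNs, \citet{gai25} showed that linear depth is needed.

For subgraph GNNs and local $k$-GNNs the question has, to our knowledge, remained open. The algebraic upper bounds do not apply, because they multiply two dense matrices. A lower bound inherited from $\wl{k}$ cannot exceed the order $n^{k-1}$. For $k=2$ this leaves the whole range between linear and quadratic depth. We close the gap, with the following contributions.
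\begin{enumerate}
\item We define \emph{sparse} and \emph{rooted} walk MPNNs, together with refinement procedures that bound them. They contain the architectures above and allow walks of any length in a single layer.
\item For every $k\geq 2$ we construct graphs that a local $k$-GNN distinguishes, but that no sparse walk MPNN of order $k$ distinguishes with $o(n^k)$ layers. The trivial upper bound is therefore tight.
\item We construct graphs that the weakest subgraph GNN with cross-subgraph messages distinguishes, but that no rooted walk MPNN distinguishes with $o(n^2)$ layers.
\item We obtain the depth, up to a constant factor, of every class in the hierarchy of \citet{zhang23}. Table~\ref{tbl} lists the bounds.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{llll}\hline
Procedure & Architectures & Depth & Source\\\hline\hline
$\SWL$ & nested GNN, DS-GNN & $\Theta(n)$ & elementary\\
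$\PSWL$, $\GSWL$ & GNN-AK, DSS-GNN, SUN & $\Theta(n^2)$ & this paper\\
$\LFWL$ & one-sided local folklore $2$-GNN & $\Theta(n^2)$ & this paper\\
$\SSWL=\Lk_2$ & ReIGN(2), local $2$-GNN & $\Theta(n^2)$ & this paper\\
$\Lk_k$, $\LF_k$ & local and local folklore $k$-GNN & $\Theta(n^k)$ & this paper\\
$\wl{k}$ & dense folklore $k$-GNN & $\Theta(n^{k-1})$ & earlier work\\\hline
\end{tabular}
\caption{Layers needed to reach full distinguishing power on $n$-vertex graphs, for fixed $k\geq2$.}\label{tbl}
\end{table}

Our constructions borrow from earlier work. The encoding of parity equations as graphs goes back to \citet{cfi92}, and parity systems also underlie the bounds of \citet{berkholz16} and \citet{parity26}. The use of rows with different periods, combined by the Chinese remainder theorem, is due to \citet{glns23}. In their construction every factor of a period has to occur in two rows, which leads to the exponent $k/2$. Our $k$ rows have independent periods. They are not joined along their length, and are kept in step by a linear recurrence that they all obey. Our second construction views a subgraph GNN as a form of singleton arc consistency \citep{debruyne97}.

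\paragraph{Organisation of the paper.}
Section~\ref{sec:prelim} fixes notation and recalls the refinement procedures. Section~\ref{sec:model} defines sparse and rooted walk MPNNs. The upper bounds are in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:gnn} draws the consequences for GNNs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $\ms{\cdot}$ denotes a multiset. Graphs are finite, simple, undirected and unlabelled. The neighbourhood of $v$ is $\Nh(v)$. A walk is a sequence of vertices in which consecutive ones are adjacent. For a tuple $\bar v$, the tuple $\bar v[i\leftarrow w]$ has $w$ in place of $v_i$, and $\bar v_{-i}$ omits $v_i$. The \emph{atomic type} of a tuple records the equalities and adjacencies among its entries. The order $k\geq 2$ is fixed, and constants may depend on it.

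\paragraph{Refinement procedures.}
A procedure of order $k$ computes labellings $\eta^{(0)},\eta^{(1)},\dots$ of the $k$-tuples of a graph. The label $\eta^{(0)}(\bar v)$ is the atomic type.\footnote{Subgraph GNNs with node marking start only from the information whether $u=v$. They obtain the atomic type after one round.} The label $\eta^{(t+1)}(\bar v)$ is an injective hash, the same for all graphs, of $\eta^{(t)}(\bar v)$ and of some further data. With $\eta=\eta^{(t)}$, these data are as follows.
\[
\begin{array}{ll}
\wl{k} & \ms{(\eta(\bar v[1\leftarrow w]),\dots,\eta(\bar v[k\leftarrow w]))\mid w\in V},\\[2pt]
\LF_k & \text{the same, with $w$ restricted to }\Nh(v_1)\cup\dots\cup\Nh(v_k),\\[2pt]
\Lk_k & \ms{\eta(\bar v[i\leftarrow w])\mid w\in\Nh(v_i)}\text{ for each }i\in[k].
\end{array}
\]
These are the folklore test, its local version \citep{zhang24}, and the local test of \citet{morris20}.

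In a subgraph GNN, the pair $(u,v)$ stands for the vertex $v$ in the copy of the graph with \emph{root} $u$. The procedures of \citet{zhang23} use the following data.
\[
\begin{array}{ll}
\SWL & \ms{\eta(u,w)\mid w\in\Nh(v)},\\[2pt]
\PSWL & \text{the data of $\SWL$, and }\eta(v,v),\\[2pt]
\GSWL & \text{the data of $\SWL$, and }\ms{\eta(w,v)\mid w\in V},\\[2pt]
\LFWL & \ms{(\eta(u,w),\eta(w,v))\mid w\in\Nh(v)\cup\{v\}}.
\end{array}
\]
Their $\SSWL$ is $\Lk_2$. Every label contains the atomic type. It follows that $\LF_k$ refines $\Lk_k$, and that $\GSWL$ and $\LFWL$ refine $\PSWL$.

\paragraph{Depth.}
Two graphs are \emph{distinguished after $t$ rounds} if their multisets of labels $\eta^{(t)}$ differ. The \emph{depth} of a procedure, as a function of $n$, is the least $t$ such that any two $n$-vertex graphs that it distinguishes at all are distinguished after $t$ rounds. A labelling of the tuples of two graphs is \emph{stable} if a further round does not refine the partition that it induces.

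\section{Sparse Walk Message Passing Neural Networks}\label{sec:model}
The walks of \citet{geerts20} may step between any two vertices. We keep his scheme but let the walks follow edges. For a sequence $\bar x=(x_1,\dots,x_m)$, let $\eta\langle\bar x\rangle$ be the list of the labels $\eta(x_{j_1},\dots,x_{j_k})$ for all $j_1,\dots,j_k\in[m]$. Let $\ell$ be a positive integer or $\infty$.

A round of the \emph{sparse $\ell$-walk refinement} $\SW_k[\ell]$ hashes the following data at $\bar v$.
\begin{description}
\item[Own labels.] The list $\eta\langle\bar v\rangle$.
\item[Global messages.] For each $i\in[k]$, the multiset $\ms{\eta\langle\bar v_{-i},w\rangle\mid w\in V}$.
\item[Walk messages.] For each $i\in[k]$ and each integer $1\leq r\leq\ell$, the multiset of the sequences
\[
\bigl(\eta\langle\bar v_{-i},w_0,w_1\rangle,\dots,\eta\langle\bar v_{-i},w_{r-1},w_r\rangle\bigr)
\]
over all walks $w_0,\dots,w_r$ with $w_0=v_i$.
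\end{description}
In the \emph{rooted $\ell$-walk refinement} $\RW[\ell]$, which has order two, only the second vertex walks. A round hashes the following data at $(u,v)$.
\begin{description}
\item[Own labels.] The labels $\eta(u,v)$, $\eta(u,u)$ and $\eta(v,v)$.
\item[Global messages.] The three multisets $\ms{\eta(u,w)}$, $\ms{\eta(w,v)}$ and $\ms{\eta(w,w)}$ over $w\in V$.
\item[Walk messages.] For each integer $1\leq r\leq \ell$, the multiset of the sequences $\bigl(\eta(u,w_s),\eta\langle w_{s-1},w_s\rangle\bigr)_{s\in[r]}$ over all walks $w_0,\dots,w_r$ with $w_0=v$.
\end{description}

A \emph{sparse} (or \emph{rooted}) \emph{$\ell$-walk MPNN} uses real feature vectors in place of labels, starting from an encoding of the atomic type. It replaces each multiset by the sum of a message function over its members, and the hash by an update function. These functions are arbitrary and may depend on $n$ and on the layer. The output is a function of the multiset of final features. For example, one layer of order two can compute $\mathbf{X}\mathbf{Y}_1\cdots\mathbf{Y}_r$, where $\mathbf{X}$ is any feature matrix and the $\mathbf{Y}_s$ are feature matrices masked by the adjacency matrix.

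\begin{proposition}\label{prop:bound}
After any number $t$ of rounds, the label under $\SW_k[\ell]$ determines the feature in any sparse $\ell$-walk MPNN of order $k$, and the labels under $\Lk_k$ and $\LF_k$. The label under $\RW[\ell]$ determines the feature in any rooted $\ell$-walk MPNN, and the labels under $\SWL$, $\PSWL$, $\GSWL$ and $\LFWL$.
\end{proposition}
\begin{proof}
We use induction on $t$. In each case the new feature or label is a function of the data hashed by the walk refinement. For $\LF_k$, the message of $w$ shows which $v_j$ are adjacent to $w$, so we can count $w$ only in the multiset of the least such $j$.
\end{proof}

As in the dense setting, longer walks can only affect the number of rounds.

\begin{proposition}
For finite $\ell$, the labels after $\ell t$ rounds of $\SW_k[1]$ determine those after $t$ rounds of $\SW_k[\ell]$. The same holds for $\RW[1]$ and $\RW[\ell]$.
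\end{proposition}
\begin{proof}
Split a walk of length $r+1$ after its first step. The multiset for length $r+1$ at $\bar v$ is determined by the multiset, over $w_1\in\Nh(v_i)$, of the first message paired with the multiset for length $r$ at $\bar v[i\leftarrow w_1]$. By induction, $r$ rounds with walks of length one determine the walk messages of length $r$. The rooted case is the same.
\end{proof}

\section{Upper bound on the depth of sparse walk MPNNs}\label{sec:upper}
The upper bounds are elementary.

\begin{proposition}\label{prop:upper}
Each procedure of order $k$ defined above has depth less than $2n^k$. The depth of $\SWL$ is $\Theta(n)$.
\end{proposition}
\begin{proof}
Two $n$-vertex graphs have $2n^k$ tuples together. Every round refines their partition, and once a round leaves it unchanged, so do all later rounds.

Under $\SWL$, the labels $\eta(u,\cdot)$ and $\eta(u',\cdot)$ for two fixed roots evolve by colour refinement on $2n$ vertices. All equalities between labels are therefore settled after fewer than $2n$ rounds. Conversely, compare one cycle of length $2m$ with two cycles of length $m$. While $t+1<m/2$, the label of $(u,v)$ depends only on the distance from $u$ to $v$ truncated at $t+2$, so the multisets of labels agree. Eventually the mark of the root reaches every vertex in the first graph, but not in the second. For odd $n$, add an isolated vertex.
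\end{proof}

For the dense test much more is true. \citet{doering26} prove that $\wl{2}$ stabilises on an $n$-vertex graph after at most $5(n-1)$ rounds, and $\wl{k}$ after $\mathcal{O}(n^{k-1})$ rounds. One more round suffices to distinguish it from any graph from which it is eventually distinguished \citep{gln23}. We use these results only for comparison.

\section{Lower bound on the depth of sparse walk MPNNs}\label{sec:lower}
We give two constructions, one for the sparse and one for the rooted refinement. Both encode an unsolvable system of parity equations, in which the contradiction can be found only by traversing the same long part of the graph many times.

\subsection{Graphs from parity equations}\label{sec:parity}
A \emph{system} is a graph $B$, whose vertices we call \emph{nodes}. Each node $v$ has a \emph{scope} $\scp(v)$, which is a set of variables over $\Fb_2$. Some nodes are \emph{equations}, which prescribe the sum of the variables in their scope. A \emph{variable node} has one variable in its scope and is not an equation. An \emph{assignment} gives a value to every variable. It \emph{satisfies} $v$ if $v$ is not an equation or if the equation holds.

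To every system we add a \emph{ruler}, made of nodes with empty scope that are not equations. If the original nodes are $v_1,\dots,v_m$, we add a path $\rho_1,\dots,\rho_m$ and join $\rho_j$ to $v_j$. We attach one pendant node to each $\rho_j$ and a second one to $\rho_1$.

The graph $H$ has a vertex $(v,\xi)$ \emph{over} $v$ for each $\xi\colon\scp(v)\to\Fb_2$ that satisfies $v$. Vertices $(v,\xi)$ and $(v',\xi')$ are adjacent if $v$ and $v'$ are adjacent in $B$ and $\xi,\xi'$ agree on their common variables. The graph $G$ is defined in the same way, with all right-hand sides replaced by zero. We use three properties.
\begin{description}
\item[(P1)] If $\beta$ satisfies $v$, then $x=(v,\xi)\mapsto x+\beta:=(v,\xi+\beta|_{\scp(v)})$ is a bijection from the vertices of $G$ over $v$ to those of $H$. The bijections given by $\beta$ over $v$ and by $\beta'$ over $v'$ preserve equality and adjacency if $\beta$ and $\beta'$ agree on $\scp(v)\cap\scp(v')$.

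Consequently, let $w_0,\dots,w_r$ be a walk in $B$, let $\beta_s$ satisfy $w_s$, and let $\beta_{s-1}$ and $\beta_s$ agree on $\scp(w_{s-1})\cap\scp(w_s)$. Then adding $\beta_s$ at step $s$ is a bijection from the walks of $G$ over $w_0,\dots,w_r$ to those of $H$.
\item[(P2)] The graph $G$ has a vertex $0_v=(v,0)$ over every node, and $0_v$ is adjacent to $0_{v'}$ whenever $v$ is adjacent to $v'$.
\item[(P3)] The stable colour of a vertex of $G$ or $H$ under colour refinement determines the node over which it lies.
\end{description}
The first two are immediate. For (P3), in both of our systems every vertex outside the ruler has a neighbour outside the ruler. The pendant vertices are then exactly the vertices of degree one. Colour refinement identifies their neighbours, then $\rho_1$, then each $\rho_j$ by its distance from $\rho_1$ along the path, and finally the vertices over $v_j$.

The graphs $G$ and $H$ are connected and have the same size. Their degree is bounded if the scopes and the degrees in $B$ are. We can pad them to any larger size by prolonging the ruler, with one pendant node for each new node, and if necessary giving $\rho_1$ a third pendant node.

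Both systems use the recurrence
\begin{equation}\label{eq:rec}
z_j+z_{j+1}+z_{j+3}=0.
\end{equation}
Let $\alpha\in\Fb_8$ satisfy $\alpha^3+\alpha+1=0$, so that $\alpha$ has order $7$. The solutions of \eqref{eq:rec} are the sequences $z_j=\sigma(\alpha^j)$ with $\sigma\colon\Fb_8\to\Fb_2$ linear. They have period $7$, and any three consecutive values can be chosen freely and determine the rest. The span of $\alpha^j$ and $\alpha^{j+1}$ has the nonzero elements $\alpha^j,\alpha^{j+1},\alpha^{j+3}$, and it determines $j$ modulo $7$.

\subsection{Delaying the refinement: Sparse case}\label{sec:sparse}
For $N\geq1$ and $i\in[k]$ let $N_i=1+i\cdot k!\cdot N$. These numbers are pairwise coprime. Put
\[
M=7N_1\cdots N_k,\qquad D=7\lfloor N_1\cdots N_k/2\rfloor,\qquad T=\lfloor D/12\rfloor-1 .
\]
We take $N$ large enough that $T\geq1$. The system has $k$ \emph{tracks} and four \emph{junctions}, indexed by $g\in\{0,1,2,D\}$. Indices on track $i$ are read modulo $7N_i$.
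\begin{itemize}
\item For each $j$, track $i$ has a variable node $Z^i_j$ with variable $z^i_j$, and a \emph{rule} $R^i_j$ with equation $z^i_j+z^i_{j+1}+z^i_{j+3}=0$. The rule is adjacent to its three variable nodes.
\item For each junction $g$, track $i$ has a \emph{port} $P^i_g$ with equation $z^i_g+\sum_{a\in[k+2]}e^i_{g,a}=0$. The port is adjacent to $Z^i_g$.
\item Junction $g$ has $k+2$ \emph{hubs} $A_{g,a}$, which lie on no track. Hub $A_{g,a}$ is adjacent to $P^1_g,\dots,P^k_g$. Its equation is $\sum_{i\in[k]}e^i_{g,a}=0$, except that $A_{D,1}$ has right-hand side $1$.
\end{itemize}
Nodes on different tracks are never adjacent. The graphs $G$ and $H$ have $\Theta(N)$ vertices and bounded degree, and $T=\Theta(N^k)$.

Informally, the first three junctions say that $\sum_i z^i_j=0$ for $j=0,1,2$. The recurrence carries this identity to $j=D$, where the last junction contradicts it. To do so it has to go around each track about $N^{k-1}$ times.

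\begin{proposition}\label{prop:sparse-yes}
$\Lk_k$ distinguishes $G$ and $H$.
\end{proposition}
\begin{proof}
Suppose not. For a $k$-tuple $\bar v$ of nodes, let $E(\bar v)$ be the set of tuples of $H$ that have the same stable label as $(0_{v_1},\dots,0_{v_k})$. This set is not empty. The stable label of a tuple determines the stable colour of each entry under colour refinement, so by (P3) the members of $E(\bar v)$ lie over $\bar v$. By stability and (P2) we can \emph{slide} an entry: if $\bar x\in E(\bar v)$ and $w$ is adjacent to $v_i$, then $x_i$ has a neighbour $y$ with $\bar x[i\leftarrow y]\in E(\bar v[i\leftarrow w])$. The vertices $x_i$ and $y$ agree on their common variables.

Let $\bar x\in E(P^1_g,\dots,P^k_g)$, and slide $x_1$ to a vertex $y$ over the hub $A_{g,a}$. Then $y$ is adjacent to $x_1$. It is also adjacent to $x_2,\dots,x_k$, because labels contain atomic types. Hence $\sum_i x_i(e^i_{g,a})$ equals the right-hand side of this hub. We sum over $a$ and use the port equations. This shows that $\sum_i x_i(z^i_g)$ is $0$ for $g\in\{0,1,2\}$ and $1$ for $g=D$.

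Call $j$ \emph{even} if the values of every member of $E(Z^1_j,\dots,Z^k_j)$ sum to $0$. Sliding all entries to the ports shows that $0,1,2$ are even and that $D$ is not. Now let $j$ and $j+1$ be even, and take a member of $E(Z^1_{j+3},\dots,Z^k_{j+3})$. Slide all its entries to the rules $R^i_j$, obtaining $\bar y$. Sliding $\bar y$ to the nodes $Z^i_j$, and separately to the nodes $Z^i_{j+1}$, gives $\sum_i y_i(z^i_j)=\sum_i y_i(z^i_{j+1})=0$. The rules then give $\sum_i y_i(z^i_{j+3})=0$. So $j+3$ is even. By induction $D$ is even, a contradiction.
\end{proof}

For the lower bound we record how far along the tracks a set of nodes has advanced. For a node $v$ on track $i$, let $F(v)\subseteq\Fb_8$ be the span of those $\alpha^j$ with $z^i_j\in\scp(v)$. This is a plane for a rule and a line otherwise. A set $X$ of at most $k$ nodes is \emph{locked} if it has one node on each track and
\[
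I(X):=\bigcap_{v\in X}F(v)\neq\{0\}.
\]
Let $X$ be locked and $0\neq\varphi\in I(X)$. The node of $X$ on track $i$ has exactly one variable $z^i_{j_i}$ in its scope with $\alpha^{j_i}=\varphi$. The indices $j_i$ are congruent modulo $7$, and the $N_i$ are pairwise coprime. So there is a unique $J(X,\varphi)\in\Zb_M$ that is congruent to $j_i$ modulo $7N_i$ for all $i$.

For $u\in X$, let $\delta(u,\varphi)\in\{0,1,3\}$ be the difference between the index of this variable of $u$ and the lower index of $u$ itself. It is $0$ unless $u$ is a rule. Put $J_u(X)=J(X,\varphi)-\delta(u,\varphi)$.

\begin{lemma}\label{lem:J}
The value $J_u(X)$ does not depend on $\varphi$. If $|C|=k-1$, $u\in C$, the nodes $w$ and $w'$ are adjacent, and both $C\cup\{w\}$ and $C\cup\{w'\}$ are locked, then $J_u(C\cup\{w\})=J_u(C\cup\{w'\})$.
\end{lemma}
\begin{proof}
If $I(X)$ is a line, there is only one $\varphi$. Otherwise $X$ consists of rules with the same plane, so their indices are congruent modulo $7$. Then $\delta(v,\varphi)$ is the same for all $v\in X$. Hence $J_u(X)$ is congruent, modulo each $7N_i$, to the index of the rule on track $i$, whatever $\varphi$ is.

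In the second statement, $w$ and $w'$ lie on the same track. One of them, say $w$, is a variable node $Z^i_j$, and $z^i_j\in\scp(w')$. Therefore $\varphi=\alpha^j$ belongs to both intersections, and it selects the same variables in both sets.
\end{proof}

A \emph{near-solution} is an assignment that satisfies all nodes except one hub, its \emph{fault}, which lies in junction $0$ or $D$. The index of that junction is its \emph{type}. The zero assignment is a near-solution. The fault can be moved in two ways.

\begin{lemma}\label{lem:moves}
Let $X$ be a set of at most $k$ nodes, and let $\beta$ be a near-solution whose fault is not in $X$. Without changing $\beta$ on the scopes of the nodes in $X$, we can do the following.
\begin{enumerate}
\item[(a)] If some port of the faulty junction is not in $X$, we can move the fault to any hub of that junction outside $X$.
\item[(b)] If $X$ is not locked, we can move the fault to a hub outside $X$ in the other one of the junctions $0$ and $D$.
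\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $P^i_g\notin X$, flipping $e^i_{g,a}$ and $e^i_{g,a'}$ moves the fault from $A_{g,a}$ to $A_{g,a'}$.

(b) Let $F_i$ be the sum of the spaces $F(v)$ over the nodes $v\in X$ on track $i$. Since $X$ is not locked, $\bigcap_iF_i=\{0\}$. So every linear form on $\Fb_8$ is a sum $\sigma_1+\dots+\sigma_k$ in which $\sigma_i$ vanishes on $F_i$. We decompose in this way the form $\sigma$ with $\sigma(1)=1$ and $\sigma(\alpha)=\sigma(\alpha^2)=0$. In each junction $g$ choose a hub $A_{g,a_g}\notin X$, taking the fault if it lies in that junction.

Now add $\sigma_i(\alpha^j)$ to every $z^i_j$, and add $\sigma_i(\alpha^g)$ to every $e^i_{g,a_g}$. All rules and ports stay satisfied. No variable of a node in $X$ changes, because $\sigma_i$ vanishes on $F_i$, and because $P^i_g\in X$ implies $\alpha^g\in F_i$. The sum at $A_{g,a_g}$ changes by $\sigma(\alpha^g)$. This is $0$ for $g\in\{1,2\}$, and it is $1$ for $g\in\{0,D\}$ since $7$ divides $D$.
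\end{proof}

\begin{proposition}\label{prop:sparse-no}
$\SW_k[\infty]$ does not distinguish $G$ and $H$ after $T$ rounds.
\end{proposition}
\begin{proof}
Let $d$ be the cyclic distance on $\Zb_M$. Since $d(0,D)=D$, every element of $\Zb_M$ is at distance at least $D/2>6T+3$ from $0$ or from $D$. Call a near-solution of type $g$ \emph{$t$-good} for a set $X$ of at most $k$ nodes if its fault is not in $X$ and, in case $X$ is locked,
\[
d(J(X,\varphi),g)>6t\qquad\text{for all nonzero }\varphi\in I(X).
\]
This holds, in particular, if the fault is not in $X$ and $d(J_u(X),g)>6t+3$ for some $u\in X$. We prove the following by induction on $t\leq T$.

\smallskip\noindent\emph{Claim. If $\beta$ is $t$-good for the set of nodes over which the tuple $\bar x$ of $G$ lies, then $\eta^{(t)}_G(\bar x)=\eta^{(t)}_H(\bar x+\beta)$.}
\smallskip

For $t=0$ this is (P1). Let $\bar x$ lie over $\bar v$, and let $\beta$ be $(t+1)$-good for the nodes of $\bar v$. Then $\beta$ is $t$-good for each subset of these nodes, so the own labels agree. Fix $i\in[k]$, let $C$ be the set of nodes in $\bar v_{-i}$, and fix $u\in C$.

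\emph{Global messages.} Let $w$ be a node. The set $C$ has fewer than $k$ nodes, so it is not locked and it misses a port of each junction. If $C\cup\{w\}$ is locked, we use Lemma~\ref{lem:moves}(b), if needed, to obtain a type at distance more than $6t+3$ from $J_u(C\cup\{w\})$. We then use Lemma~\ref{lem:moves}(a) to move the fault out of $C\cup\{w\}$. The resulting near-solution agrees with $\beta$ on the scopes in $C$ and is $t$-good for $C\cup\{w\}$. By induction, adding it maps the vertices over $w$ bijectively and preserves their messages.

\emph{Walk messages.} Fix a walk $w_0=v_i,w_1,\dots,w_r$ in $B$, and put $X_s=C\cup\{w_s\}$. We construct near-solutions $\beta_0=\beta,\beta_1,\dots,\beta_r$, of types $g_0,\dots,g_r$, such that the fault of $\beta_s$ is not in $X_s$ and
\begin{equation}\label{eq:inv}
d(J_u(X_s),g_s)>6t+3\qquad\text{whenever $X_s$ is locked.}
\end{equation}
For $s=0$ this holds because $\beta$ is $(t+1)$-good. We obtain $\beta_s$ from $\beta_{s-1}$ in two steps, neither of which changes a value on the scopes in $X_{s-1}$.

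First we choose the type. If $X_{s-1}$ is locked, we keep it, and \eqref{eq:inv} carries over by Lemma~\ref{lem:J}. If $X_{s-1}$ is not locked, Lemma~\ref{lem:moves}(b) lets us choose a type for which \eqref{eq:inv} holds.

Second, we move the fault out of $X_{s-1}\cup\{w_s\}$ by Lemma~\ref{lem:moves}(a). There is room, as the junction has $k+2$ hubs. There is also a port outside $X_{s-1}$. Otherwise $X_{s-1}$ would consist of the ports of junction $g_s$. It would then be locked with $J_u(X_{s-1})=g_s=g_{s-1}$, contrary to \eqref{eq:inv}.

Now consider a set of at most $k$ nodes from $C\cup\{w_{s-1},w_s\}$. If it is locked, it does not contain both $w_{s-1}$ and $w_s$, since adjacent nodes never lie on different tracks. So it equals $X_{s-1}$ or $X_s$, and in the first case $g_s=g_{s-1}$. By \eqref{eq:inv}, $\beta_s$ is $t$-good for every such set.

By (P1), adding $\beta_s$ at step $s$ is a bijection from the walks over $w_0,\dots,w_r$ that start at $x_i$ to those that start at $x_i+\beta$. On the vertices that occur in the $s$th entry of a message, this map is the addition of $\beta_s$. By induction it preserves the message. Taking all walks of $B$ together, the multisets agree for every length $r$. This proves the claim.

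Finally, let $\bar v$ be any tuple of nodes. Lemma~\ref{lem:moves} with $X=\emptyset$ gives near-solutions whose fault is any prescribed hub of junction $0$ or $D$. One of them is $T$-good for the nodes of $\bar v$. By the claim, the tuples over $\bar v$ carry the same multiset of labels in $G$ and in $H$.
\end{proof}

\subsection{Delaying the refinement: Rooted case}\label{sec:rooted}
The proof of Proposition~\ref{prop:sparse-yes} slides every entry of a tuple, which $\PSWL$ cannot do. We therefore need a second system. It has $N\geq 2$ stages that share one long wire. Each stage has a root whose subgraph must traverse the wire, and it can start only when the previous stage has finished.

The \emph{wire} has variables $z_0,\dots,z_{21N+2}$, and its \emph{rules} are the equations \eqref{eq:rec} on these variables. There are further variables $y_1,\dots,y_{N+1}$, with the two \emph{boundary equations} $y_1=0$ and $y_{N+1}=1$. \emph{Stage} $i\in[N]$ has variables $c_i$ and $a_{i,j},b_{i,j}$ for $j\in\{0,1,2\}$. With $p_i=7(2N+i)$, its five equations are
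\begin{align*}
S_{i,j}&:\quad z_{7i+j}+y_i+a_{i,j}+b_{i,j}=0\qquad(j=0,1,2),\\
Q_i&:\quad z_{p_i}+z_{p_i+1}+z_{p_i+2}+c_i=0,\\
U_i&:\quad y_{i+1}+c_i+\textstyle\sum_{j}(a_{i,j}+b_{i,j})=0.
\end{align*}
Every variable has a variable node, which we denote by the same letter, and $B$ joins each equation to its variables. As the wire has period $7$, stage $i$ implies $y_{i+1}=y_i$. The graphs $G$ and $H$ have $\Theta(N)$ vertices and bounded degree.

\begin{proposition}\label{prop:root-yes}
$\PSWL$ distinguishes $G$ and $H$.
\end{proposition}
\begin{proof}
Suppose not, and let $\eta$ be the stable labelling. For a node $v$, let $E(v)$ be the set of vertices $x$ of $H$ with $\eta(x,x)=\eta(0_v,0_v)$. It is not empty, and it lies over $v$ by (P3). For $x\in E(u)$ put
\[
E_x(v)=\{x'\mid\eta(x,x')=\eta(0_u,0_v)\}.
\]
Then $E_x(u)=\{x\}$. Also $E_x(v)\subseteq E(v)$, because $\PSWL$ hashes the diagonal label of the second vertex. If $v$ and $v'$ are adjacent, every member of $E_x(v)$ has a neighbour in $E_x(v')$, by stability and (P2). So all sets $E_x(v)$ are nonempty, and every member of $E(v)$ has a neighbour in $E(v')$.

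We show by induction that all members of $E(y_i)$ have value $0$. For $i=1$ this follows from the boundary equation. Assume it for some $i\leq N$, and let $x\in E(U_i)$. Call a variable \emph{fixed} if all members of its set $E_x(\cdot)$ have the same value. The variables of $U_i$ are fixed to their values in $x$, and $y_i$ is fixed to $0$. If all variables of an equation but one are fixed, then the last one is fixed too, and the values satisfy the equation.

The equations $S_{i,j}$ thus fix $z_{7i+j}$ to $x(a_{i,j})+x(b_{i,j})$. The rules fix all later wire variables, with period $7$. Then $Q_i$ gives $x(c_i)=\sum_j(x(a_{i,j})+x(b_{i,j}))$, and $U_i$ gives $x(y_{i+1})=0$. Every member of $E(y_{i+1})$ has a neighbour in $E(U_i)$, so it has value $0$. For $i=N$ this contradicts the boundary equation $y_{N+1}=1$.
\end{proof}

For the lower bound we describe generously what a root can know after $t<N(N-1)$ rounds. Let $m(t)=1+\lfloor t/N\rfloor$, which is less than $N$. Let $Y_t$ be the conditions
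\[
y_1=\dots=y_{m(t)}=0,\qquad y_{N+1}=1.
\]
For a node $u$, the set $K_t(u)$ consists of $\scp(u)$, the variables in $Y_t$, and the following further variables:
\begin{itemize}
\item the whole wire and all of $c_1,\dots,c_N$, if $u=Q_i$ for some $i$, or if $u=U_i$ with $i<m(t)$;
\item the wire variables $z_p$ with $7i-3\tau\leq p\leq 7i+2+3\tau$, where $\tau=t-(i-1)N$, if $u=U_i$ with $i=m(t)$.
\end{itemize}
These sets grow with $t$. In the second case $\tau<N$, so $p<p_1$ and the interval meets no equation $Q_{i'}$. An assignment is \emph{$t$-good} for $(u,v)$ if it satisfies $Y_t$, the node $v$, and every equation whose scope lies in $K_t(u)$.

\begin{lemma}\label{lem:slow}
Let $t+1<N(N-1)$ and let $u$ be a node. Every equation has (a) no variable outside $K_{t+1}(u)$, or (b) at least two variables outside $K_{t+1}(u)$, or (c) at least three variables outside $K_t(u)$.
\end{lemma}
\begin{proof}
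The boundary equations satisfy (a), and so does $u$ if it is an equation. We go through the other equations.

For $U_i$, at least four of the variables $a_{i,j},b_{i,j}$ lie outside $K_{t+1}(u)$, so (b) holds.

For $S_{i,j}$ and $u=U_i$, the variables $y_i$ and $z_{7i+j}$ are both inside $K_{t+1}(u)$ if $i\leq m(t+1)$, and both outside otherwise. If $u$ is one of $a_{i,j}$ and $b_{i,j}$, then the other one and $z_{7i+j}$ are outside. For every other $u$, both $a_{i,j}$ and $b_{i,j}$ are outside.

For $Q_i$, (a) holds if $K_{t+1}(u)$ contains the whole wire. Otherwise $K_{t+1}(u)$ contains at most two of its four variables.

For a rule, (a) again holds if $K_{t+1}(u)$ contains the whole wire. Let $u=U_{m(t+1)}$. If the rule has a variable in $K_t(u)$, then (a) holds, because the interval grows by three in each direction. If it has none, then (c) holds. For every other $u$, at most one variable of the rule lies in $K_{t+1}(u)$, since two distinct rules share at most one variable.
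\end{proof}

\begin{lemma}\label{lem:root}
Let $t<N(N-1)$, and let $u,v$ be nodes. Some assignment is $t$-good for $(u,v)$. It can be chosen to agree on $\scp(v)$ with any given assignment $\beta$ that satisfies $Y_t$ and $v$.
\end{lemma}
\begin{proof}
Every equation other than the boundary equations has a variable that is not a $y$-variable. So some $\beta$ satisfies $Y_t$ and $v$, and it suffices to prove the second statement. Write $m=m(t)$.

For $i\in[N]$, set $y_{i'}=1$ and $a_{i',j}=1$ for all $i'>i$ and all $j$, and set every other variable to $0$. This violates only $U_i$. If we also flip $c_i$, it violates only $Q_i$. If we instead flip $a_{i,j}$, it violates only $S_{i,j}$.

The scope of $v$ contains at most one $y$-variable. Choose $i=m$ if there is one and $\beta$ gives it the value $1$, and choose $i=N$ otherwise. The five assignments above then satisfy $Y_t$ and agree with $\beta$ on that variable.

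Since $i\geq m$, the set $K_t(u)$ contains the scope of at most one equation of stage $i$, unless $u=U_m$ and $i=m$. In that case it does not contain the scope of $Q_m$. Moreover $v\neq Q_m$ in that case, since $Q_m$ has no $y$-variable and would have led to $i=N>m$. So one of the five assignments, say $\beta_0$, is $t$-good for $(u,v)$.

On $\scp(v)$, the sum $\beta+\beta_0$ vanishes on $y$-variables and satisfies $v$ with right-hand side zero. It extends to an assignment $\gamma$ that vanishes on all $y$-variables and satisfies all rules and all stages. To see this, note that such a $\gamma$ is obtained by choosing any solution on the wire and any values $a_{i',j}$. The equations $S_{i',j}$ and $Q_{i'}$ then determine $b_{i',j}$ and $c_{i'}$, and $U_{i'}$ holds automatically. If $v=U_{i'}$, we choose the wire with $z_{7i'+j}=a_{i',j}+b_{i',j}$. For every other $v$, the prescribed values are met because three consecutive wire values can be chosen freely and one variable of each pair $a_{i',j},b_{i',j}$ is free. The assignment $\beta_0+\gamma$ is as required.
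\end{proof}

\begin{proposition}\label{prop:root-no}
$\RW[\infty]$ does not distinguish $G$ and $H$ after $t$ rounds, for any $t<N(N-1)$.
\end{proposition}
\begin{proof}
We show by induction on $t$ that
\[
\eta_G^{(t)}(x,x')=\eta^{(t)}_H(x+\beta,x'+\beta)
\]
whenever $x$ lies over $u$, $x'$ lies over $v$, and $\beta$ is $t$-good for $(u,v)$. By Lemma~\ref{lem:root} such a $\beta$ exists for every $(u,v)$, so the proposition follows. For $t=0$ we use (P1). Let $\beta$ be $(t+1)$-good for $(u,v)$.

\emph{Own labels and global messages.} The assignment $\beta$ is $t$-good for $(u,v)$ and for $(u,u)$. For each node $w$, Lemma~\ref{lem:root} gives an assignment that is $t$-good for $(w,v)$ and agrees with $\beta$ on $\scp(v)$. This handles the label of $(x',x')$ and the multiset over all roots. The same lemma gives a $t$-good assignment for $(w,w)$, which handles the diagonal multiset. Finally, if $\beta$ violates $w$, then $w$ has a variable outside $K_t(u)$. Flipping it gives an assignment that is $t$-good for $(u,w)$ and agrees with $\beta$ on $\scp(u)$. This handles the multiset with root $x$.

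\emph{Walk messages.} Fix a walk $w_0=v,w_1,\dots,w_r$ in $B$. We construct assignments $\beta_0=\beta,\beta_1,\dots,\beta_r$ with these properties:
\begin{enumerate}
\item[(i)] $\beta_s$ satisfies $w_s$ and agrees with $\beta$ on $K_t(u)$;
\item[(ii)] $\beta_{s-1}$ and $\beta_s$ agree on $\scp(w_{s-1})\cap\scp(w_s)$;
\item[(iii)] if $w_s$ is a variable in $K_{t+1}(u)$, then $\beta_s$ and $\beta$ agree on it.
\end{enumerate}
If $w_s$ is not an equation, we put $\beta_s=\beta_{s-1}$ when $w_{s-1}$ is an equation, and $\beta_s=\beta$ otherwise.

If $w_s$ is an equation, we start from $\beta$. When $w_{s-1}$ is a variable, we give it the value that it has in $\beta_{s-1}$. By (iii) this changes nothing in $K_{t+1}(u)$. In case (a) of Lemma~\ref{lem:slow}, the equation $w_s$ now holds. In case (b) we repair it, if needed, by flipping a variable outside $K_{t+1}(u)$ other than $w_{s-1}$. In case (c) we repair it by flipping a variable outside $K_t(u)$ other than $w_{s-1}$ and $w_{s+1}$. In all cases (i) and (ii) hold, and (iii) holds at the next step.

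By (ii) and (P1), these assignments give a bijection between the walks over $w_0,\dots,w_r$ that start at $x'$ and those that start at $x'+\beta$. By (i), $\beta_s$ is $t$-good for $(u,w_s)$. So the bijection preserves the labels of the pairs formed by the root and a vertex of the walk.

It remains to consider pairs of consecutive vertices of the walk. Of the nodes $w_{s-1}$ and $w_s$, one, say $q$, is not an equation and has its scope contained in the scope of the other, say $p$. Let $\beta'$ be the assignment constructed for $p$. It satisfies $Y_t$ and $p$. Lemma~\ref{lem:root} gives $t$-good assignments for $(q,p)$ and for $(p,p)$ that agree with $\beta'$ on $\scp(p)$. They are also $t$-good for $(q,q)$ and for $(p,q)$, respectively. By induction, all four labels are preserved. Hence the walk messages agree for every length $r$.
\end{proof}

\section{Depth of graph neural networks}\label{sec:gnn}
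We choose $N$ proportional to $n$ and pad as in Section~\ref{sec:parity}. The padding only adds nodes with empty scope, so the proofs are unaffected. Propositions~\ref{prop:sparse-yes}, \ref{prop:sparse-no}, \ref{prop:root-yes} and~\ref{prop:root-no}, together with Proposition~\ref{prop:bound}, give our main result.

\begin{theorem}\label{thm:main}
For every $k\geq2$ there are constants $c>0$ and $\Delta$ such that, for all large $n$, the following pairs of connected unlabelled graphs with $n$ vertices and maximum degree at most $\Delta$ exist.
\begin{enumerate}
\item A pair that $\Lk_k$ distinguishes, but on which every sparse walk MPNN of order $k$ with at most $cn^k$ layers has equal outputs.
\item A pair that $\PSWL$ distinguishes, but on which every rooted walk MPNN with at most $cn^2$ layers has equal outputs.
\end{enumerate}
Both statements hold for any width, any message and update functions, and any walk length.
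\end{theorem}

Combining the same propositions with Proposition~\ref{prop:upper} gives tight bounds.

\begin{corollary}\label{cor:depth}
For every $k\geq 2$ and every walk length $\ell$, the procedures $\Lk_k$, $\LF_k$ and $\SW_k[\ell]$ have depth $\Theta(n^k)$. The procedures $\PSWL$, $\GSWL$, $\SSWL$, $\LFWL$ and $\RW[\ell]$ have depth $\Theta(n^2)$.\qed
\end{corollary}

\citet{zhang23} show that, with node marking, GNN-AK is as expressive as $\PSWL$, that DSS-GNN and SUN are as expressive as $\GSWL$, and that ReIGN(2) is as expressive as $\SSWL$. A layer of any of the first three composes a bounded number of the aggregations in $\RW[1]$. A layer of ReIGN(2) composes a bounded number of those in $\SW_2[1]$. So all four need $\Omega(n^2)$ layers to reach their own expressive power. Adding the single term $\eta(v,v)$ to $\SWL$ already raises the depth from linear to quadratic.

\begin{remark}
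Some architectures pool in stages, for instance first within each subgraph and then over all roots. The global messages simulate this with at most $k$ further rounds. The upper bounds concern the stable partition and hold for any pooling. The bounds therefore do not depend on the pooling scheme.\qed
\end{remark}

\begin{remark}
One round with walks of all lengths determines the distance between any two vertices and all entries of all powers of the adjacency matrix. After a second round the degrees along each walk are available, and with them all random-walk probabilities. Supplying these quantities as positional encodings thus lowers the bounds by at most two layers.\qed
\end{remark}

\begin{remark}
The dense test $\wl{k}$ distinguishes our pairs, and by \citet{doering26} it does so in $\mathcal{O}(n^{k-1})$ rounds. For $k=2$, a sparse network that evaluates all its layers on all pairs needs $\Omega(n^4)$ feature updates on these graphs. A dense network needs $\mathcal{O}(n)$ layers of $n\times n$ matrix products. With fast matrix multiplication this is $o(n^4)$ arithmetic operations per channel, although the input has only $\mathcal{O}(n)$ edges.\qed
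\end{remark}

\section{Conclusion}\label{sec:concl}
We determined the number of layers that sparse higher-order GNNs need to reach their full distinguishing power. It is $\Theta(n^k)$ for local networks of order $k$, and $\Theta(n^2)$ for subgraph GNNs whose subgraphs communicate. In both cases it exceeds the depth of the more expressive dense network by a factor of $n$, and aggregating along longer walks does not change this.

These are worst-case bounds, and our graphs are built for the purpose. It would be useful to know on which natural classes of graphs small depth suffices. Another open question is how the depth falls from $n^k$ to $n^{k-1}$ when a folklore layer may use all vertices within a growing distance of the tuple.

\end{document}
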